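\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_1}
\newcommand{\WW}{\mathcal W_1}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\SDiff}{SDiff}

\title{The Approximately Reachable Set of a Cucker--Smale Crowd\\ with One Unconstrained Leader in Dimension $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

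\begin{document}
\maketitle

\begin{abstract}
We determine which states can be approached by the mean-field system of Fornasier, Piccoli and Rossi, in which finitely many controlled leaders are coupled with a Vlasov-type equation for their followers. We assume that the space dimension is at least two, that no bound on the controls is fixed in advance, and that the interaction is a Cucker--Smale alignment with a nonconstant, nonincreasing, locally Lipschitz weight, to which a locally Lipschitz attraction-repulsion force of at most linear growth may be added. For every compactly supported initial distribution and every time horizon, the closure of the reachable set in the $1$-Wasserstein distance is described by two conditions: atoms do not split, and mass does not concentrate in phase space faster than at an explicit exponential rate. One leader approximately achieves everything that these conditions allow. The proof shows that any diffeomorphism of phase space with Jacobian one is reproduced, on a given ball and up to any error, by an arbitrarily short motion of the leader which is the same for all crowds in that ball. Under the same assumptions we obtain global exact controllability, in any time, of any finite number $N$ of followers with distinct states, and the threshold accuracy beyond which the $L^1$ cost of control diverges as $N\to\infty$.
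\end{abstract}

\vspace{.3cm}
\noindent{\bf Keywords:} Sparse control, leader-follower systems, mean-field limit, controllability with ODE-PDE constraints, minimal time, majorization.

\tableofcontents

\section{Introduction}

Many models of collective motion describe agents in $\R^d$ whose accelerations are averages of a kernel $H$ over the rest of the group. The two basic mechanisms, the alignment of Cucker and Smale \cite{CS} and attraction-repulsion, are combined in
\begin{equation}\label{kernel}
H(x,v)=-a(|x|)\,v+G(x),
\end{equation}
where $a\ge0$ is a nonincreasing communication weight. To model a parsimonious intervention on such a group, Fornasier, Piccoli and Rossi \cite{FPR} split it into $m$ leaders, who receive controls $u_k$, and $N$ followers, who do not:
\begin{equation}\label{findim}
\begin{cases}
\dot y_k=w_k,\quad \dot w_k=H\star(\mu_N+\kappa\mu_m)(y_k,w_k)+u_k, & k=1,\dots,m,\\
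\dot x_i=v_i,\quad \dot v_i=H\star(\mu_N+\kappa\mu_m)(x_i,v_i), & i=1,\dots,N.
\end{cases}
\end{equation}
Here $\mu_N=\frac1N\sum_i\delta_{(x_i,v_i)}$ and $\mu_m=\frac1m\sum_k\delta_{(y_k,w_k)}$. The total weight $\kappa>0$ of the leaders equals $1$ in \cite{FPR}. We leave it free because $m=1$, $\kappa=1/N$, $G=0$ gives the classical Cucker--Smale system with one controlled agent. It is proved in \cite{FPR} that for $N\to\infty$ the system \eqref{findim} converges to
\begin{equation}\label{infdim}
\begin{cases}
\dot y_k=w_k,\quad \dot w_k=H\star(\mu+\kappa\mu_m)(y_k,w_k)+u_k, & k=1,\dots,m,\\
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big[\big(H\star(\mu+\kappa\mu_m)\big)\mu\big]=0,
\end{cases}
\end{equation}
and that the associated optimal control problems with $L^1$ cost $\Gamma$-converge.

Leaders were introduced because a control acting on a few ordinary agents has no effect in the limit, a difficulty which \cite{FPR} compares to steering a river with toothpicks. The convergence theorem does not say how far the remedy goes. The system \eqref{infdim} has an infinite-dimensional state and $md$ scalar inputs, and these reach the crowd only through a fixed, nonsingular kernel. To which distributions can the crowd be led? How many leaders are needed, and how much time?

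Later work on such systems has largely concerned optimality conditions, numerical methods and further limits; see for instance \cite{BFRS,BPTTR,ACPS,SDL}. Results on steering the distribution itself, such as control to flocking \cite{PRT} and controllability of the continuity equation \cite{DMR}, use a control field acting directly on a region of the state space. For finitely many agents, Caponigro, Fornasier, Piccoli and Tr\'elat \cite[Section 4]{CFPT} studied control by one agent near almost every consensus configuration, through the Kalman condition for the linearized velocity equations; see also \cite{CKRT} for flocks and mills. Global exact controllability by one particle is known for point vortices, by Dorsz and Glass \cite{DG}, and for general first-order singular interactions, by Mertz, Nersesyan and Rissel \cite{MNR}. There the singularity lets the controlled particle act strongly on one neighbor at a time, which is not possible with the kernel \eqref{kernel} or with a continuum of followers. Finally, groups of diffeomorphisms can be approximately controlled by finitely many inputs \cite{AS,KPS,AK,BP}, but in those works the transported particles do not interact. The effect of interaction on Lie brackets is studied in \cite{BHPT}. To our knowledge, the reachable set of \eqref{infdim} has not been described for any nonconstant weight $a$.

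We answer the three questions above when $d\ge2$, the weight $a$ is nonconstant, and the size of the controls is not restricted in advance. The precise assumptions are (H) in Section \ref{sec:dyn}, and they are in force in all the statements below. Let
\begin{equation}\label{conc}
M_\mu(s):=\sup\{\mu(E): E\subset\R^{2d}\text{ Borel},\ |E|\le s\},\qquad s>0,
\end{equation}
be the largest mass that $\mu$ puts in a phase-space volume $s$, and let $\alpha:=(1+\kappa)a(0)$. Our main result is Theorem \ref{thm:main}. For a compactly supported $\mu^0$ without atoms, it says that the crowd can be brought arbitrarily close to $\nu$ at time $T>0$, in the $1$-Wasserstein distance, \emph{if and only if}
\begin{equation}\label{major}
M_\nu(s)\le M_{\mu^0}\big(e^{d\alpha T}s\big)\qquad\text{for all }s>0 .
\end{equation}
If $\mu^0$ has atoms, the only further condition is that they are not split. The criterion involves neither $G$, nor the decay of $a$, nor the number of leaders. Thus one leader does as well as any number of leaders of the same total weight, even if $a$ has a very small support. For example, the uniform distribution on a bounded open set $\Omega^0\subset\R^{2d}$ can be approximately turned into the one on $\Omega^1$ exactly when
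\[
T\ge\frac1{d\alpha}\log\frac{|\Omega^0|}{|\Omega^1|}.
\]
A singular distribution without atoms, such as a flock $\rho^0(x)\,dx\otimes\delta_{\bar v}$, can be brought close to \emph{every} target in an arbitrarily short time.

The necessity of \eqref{major} comes from Liouville's formula. The sufficiency rests on Theorem \ref{thm:sdiff}: given a diffeomorphism $\Phi$ of phase space with Jacobian one, there is an arbitrarily short motion of the leader after which a follower starting at $z$ is close to $\Phi(z)$. The same motion works for all crowds in a given ball, discrete or continuous.

For the finite system we deduce, in Theorem \ref{thm:exact}, that one leader steers any $N$ followers with distinct states \emph{exactly} to any distinct states, in any time. So \eqref{findim} has no minimal time, while \eqref{infdim} has one. Corollary \ref{cor:cost} reconciles these facts: the $L^1$ cost of reaching a target within a given accuracy stays bounded in $N$ on one side of the threshold given by Theorem \ref{thm:main}, and diverges on the other.

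The conditions that $d\ge2$ and that $a$ is nonconstant cannot be removed (Remark \ref{rem:sharp}). The controls we build are continuous but very large, and we do not estimate their size. In the notation of \cite{FPR}, we describe what is possible when the compact control set $\mathcal U$ may be chosen in terms of the target and the accuracy. For a fixed $\mathcal U$ our conditions remain necessary, and we do not determine the reachable set.

Several tools are borrowed. Enlarging a closed semigroup of maps reachable in small time is the saturation method of geometric control, which we use in a form close to \cite{KPS,BP}. The quadratic term in Lemma \ref{lem:kicks} is the symmetric product of vibrational control \cite{Bullo}, and we exploit it through oscillating fields as in convex integration \cite{DLS}. The use of shears goes back to Anders\'en \cite{And}. The link between rearrangements and majorization is classical for functions \cite{Ryff,BG,DD}. What is specific here is the mechanism by which a loop of the leader acts on the crowd, a sequence of scalings that makes the interaction among followers negligible uniformly in the crowd, and the attainment of the maximal rate of compression.

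Section \ref{sec:dyn} sets up the dynamics along prescribed leader trajectories. Section \ref{sec:sdiff} constructs the volume-preserving maps. The finite system is treated in Section \ref{sec:fin} and the mean-field system in Section \ref{sec:inf}. The Appendix contains the approximation results for diffeomorphisms and measures that we need.

\section{The dynamics along prescribed leader trajectories}\label{sec:dyn}

Throughout the paper $m\ge1$ and $\kappa>0$ are arbitrary and, except in Remark \ref{rem:sharp}, the following holds.
\begin{itemize}
\item[(H)] $d\ge2$ and $H$ is given by \eqref{kernel}. The weight $a:[0,\infty)\to[0,\infty)$ is locally Lipschitz, nonincreasing and not constant. The map $G:\R^d\to\R^d$ is locally Lipschitz, with $|G(x)|\le C(1+|x|)$.
\end{itemize}
We write $z=(x,v)$. The closed ball of radius $R$ about the origin of $\R^{2d}$ is $B_R$, and $\mathcal P(B_R)$ is the set of probability measures on it. The space $\PP(\R^{2d})$ of probability measures with finite first moment carries the Wasserstein distance $\WW$. The group of smooth diffeomorphisms of $\R^{2d}$ with Jacobian determinant $1$ is $\SDiff$. Controls belong to $L^1([0,T],\R^{dm})$.

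Suppose that trajectories $y_k\in C^1([0,T],\R^d)$ are prescribed, with $w_k=\dot y_k$. A crowd $\mu\in\mathcal P(B_R)$ then evolves as $\mu(t)=(Z^\mu_t)_\sharp\mu$, where $Z_t=Z_t^\mu=(X_t,V_t)$ solves
\begin{equation}\label{char}
\dot X_t=V_t,\qquad \dot V_t(z)=\int H\big(Z_t(z)-Z_t(z')\big)\,d\mu(z')+\kappa\,H\star\mu_m(t)\big(Z_t(z)\big),\qquad Z_0=\mathrm{id}.
\end{equation}
For $\mu=\mu_N$ these are the equations of the followers in \eqref{findim}. We use the following standard facts; see \cite{CCR} and \cite[Section 3 and Appendix]{FPR}. Equation \eqref{char} is an ODE in $C(B_R,\R^{2d})$ whose right-hand side has linear growth and is Lipschitz on bounded sets. It is uniquely solvable forward and backward in time, and its solution depends continuously on the $y_k$ in $C^1$. For $z,z'\in B_R$ and $\mu,\mu'\in\mathcal P(B_R)$,
\begin{equation}\label{stab}
|Z^\mu_t(z)|\le C,\qquad |Z^\mu_t(z)-Z^{\mu'}_t(z')|+\WW(\mu(t),\mu'(t))\le C\big(|z-z'|+\WW(\mu,\mu')\big),
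\end{equation}
where $C$ depends on the data only through $R$, $T$ and a bound for $\max_k\|y_k\|_{C^1}$. Moreover, $Z_t$ is the flow on $\R^{2d}$ of a locally Lipschitz field with divergence
\[
-d\int a(|x-x'|)\,d(\mu(t)+\kappa\mu_m(t))(x',v')\in[-d\alpha,0].
\]
It is therefore a homeomorphism, and Liouville's formula gives, for Borel sets $E$,
\begin{equation}\label{liouville}
e^{-d\alpha t}|E|\le|Z_t(E)|\le|E| .
\end{equation}

Any smooth trajectories $y_k$ with the right initial data are produced by the continuous controls
\begin{equation}\label{flat}
u_k=\ddot y_k-H\star(\mu+\kappa\mu_m)(y_k,\dot y_k).
\end{equation}
We may thus design the trajectories instead of the controls.

\begin{definition}\label{def:man}
An \emph{operation} $\Sigma$ is a family of continuous maps $\Sigma^\mu:\R^{2d}\to\R^{2d}$, indexed by compactly supported probability measures. Performing $\Sigma_1$ and then $\Sigma_2$ gives the operation $\Sigma_2^{\mu_1}\circ\Sigma_1^\mu$, where $\mu_1=(\Sigma_1^\mu)_\sharp\mu$. Two operations are \emph{$(R,\eps)$-close} if $|\Sigma^\mu(z)-\tilde\Sigma^\mu(z)|\le\eps$ for all $z\in B_R$ and $\mu\in\mathcal P(B_R)$.

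A \emph{maneuver} of duration $\tau$ is a curve $y\in C^\infty([0,\tau],\R^d)$ vanishing near both endpoints. We identify it with the operation $Z^\mu_\tau$ obtained when all leaders follow $y$, so that $\mu_m=\delta_{(y,\dot y)}$. The maneuver $y\equiv0$ is called a \emph{pause}.

A continuous map $\Phi:\R^{2d}\to\R^{2d}$, seen as an operation independent of $\mu$, is \emph{realizable} if for all $R,\eps>0$ it is $(R,\eps)$-close to a maneuver of duration less than $\eps$. A \emph{program} is a finite succession of realizable maps and pauses. Its \emph{length} is the total duration of its pauses.
\end{definition}

Maneuvers can be concatenated, and their effect does not depend on $m$.

\begin{lemma}\label{lem:prog}
Let $R,\eps>0$. A program of length $T>0$ is $(R,\eps)$-close to a maneuver of duration exactly $T$. A program of length $0$ is $(R,\eps)$-close to a maneuver of duration less than $\eps$.

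Consequently, a continuous map is realizable if, for all $R,\eps>0$, it is $(R,\eps)$-close to a program of length less than $\eps$. In particular, compositions and locally uniform limits of realizable maps are realizable.
\end{lemma}

\begin{proof}
By \eqref{stab}, each step of a program is bounded and uniformly continuous on $B_r\times\mathcal P(B_r)$, for every $r$. Also $\WW(F_\sharp\mu,\tilde F_\sharp\mu)\le\sup_{\supp\mu}|F-\tilde F|$. Induction on the number of steps then gives $R',\delta>0$ such that, if each step is replaced by an $(R',\delta)$-close operation, the result is $(R,\eps)$-close to the program. Replace the realizable maps by such maneuvers. Their total duration $\tau$ can be made as small as we wish. If there is a pause, shorten it by $\tau$; for small $\tau$ it remains $(R',\delta)$-close to the original pause. The other assertions follow from the triangle inequality.
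\end{proof}

We shall use short pauses during which some velocity components are large. The next estimate says that a large component does not affect the others. From here to the end of Section \ref{sec:sdiff}, subscripts on vectors denote coordinates.

\begin{lemma}\label{lem:pause}
Let $r,\lambda_1,\dots,\lambda_d\ge1$, and let $E$ be a compact set containing $\supp\mu$ on which $|x|\le r$ and $|v_j|\le\lambda_j$. If $h\lambda_j\le r$ for all $j$, a pause of duration $h$ sends $(x,v)\in E$ to a point $(X,V)$ with
\[
|V_j-v_j|\le C\lambda_jh,\qquad |X_j-x_j-hv_j|\le C\lambda_jh^2,
\]
where $C$ depends only on $r,d,\kappa$ and $H$.
\end{lemma}

\begin{proof}
Let $p(t)$ and $q_j(t)$ be the maxima over $E$ of $|X|$ and $|V_j|$ at time $t$. By \eqref{kernel}, $|\dot V_j|\le C(1+p+q_j)$. Hence $f=1+p+h\sum_jq_j$ satisfies $f(t)\le f(0)+Ch^{-1}\int_0^tf$, and Gronwall's inequality gives $f\le C$ on $[0,h]$. A second application gives $q_j\le C\lambda_j$. So $|\dot V_j|\le C\lambda_j$, and we integrate.
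\end{proof}

\section{The realization of volume-preserving maps}\label{sec:sdiff}

For a continuous field $A:\R^d\to\R^d$, we call \emph{kick} the map
\[
K_A(x,v):=(x,v+A(x)).
\]
Note that $K_A\circ K_B=K_{A+B}$. We shall realize, in this order, divergence-free kicks, all kicks, linear maps of determinant one, and all of $\SDiff$. In this section every error term is uniform in $z\in B_R$ and $\mu\in\mathcal P(B_R)$, for an arbitrary fixed $R$.

The starting point is that a fast leader gives a follower at $x$ the impulse $\kappa\int a(|x-y|)\,dy$, which depends on its path but not on its speed. A \emph{rectangle} is a set $S=\{p+se_i+te_j:0\le s\le\ell,\ 0\le t\le\ell'\}\subset\R^d$ with $i\ne j$, oriented by $(e_i,e_j)$. We associate with it the locally Lipschitz field
\[
A_S(x):=\kappa\oint_{\partial S}a(|x-y|)\,dy\in\R^d .
\]

\begin{lemma}\label{lem:loops}
Let $S_1,\dots,S_n$ be rectangles, and put $A_c=\sum_qc_qA_{S_q}$ for $c\in\R^n$. Then $K_{A_c}$ is realizable. More precisely, given $R,\eps>0$ and $M\in\mathbb N$, there are maneuvers $y^c$, $|c|\le M$, with a common duration less than $\eps$ and depending continuously on $c$ in $C^1$, such that $y^c$ is $(R,\eps)$-close to $K_{A_c}$.
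\end{lemma}

\begin{proof}
Let $\gamma$ be a maneuver of duration $1$, and let $y(t)=\gamma(t/\tau)$ with $\tau\le1$. In the time $s=t/\tau$, equation \eqref{char} reads
\[
X'=\tau V,\qquad V'=\kappa\,a(|X-\gamma(s)|)\,\gamma'(s)+\tau\,O\big(1+\max_{B_R}|Z|\big).
\]
Since $a$ is bounded, $Z$ is bounded uniformly in $\tau$. Thus $X=x+O(\tau)$, and the final velocity is $v+\kappa\oint_\gamma a(|x-y|)\,dy+O(\tau)$. The constants depend on $\gamma$ only through its $C^1$ norm.

A closed polygon based at $0$ becomes such a curve $\gamma$ if each side is run with a fixed smooth time profile which is stationary near the vertices. This curve depends linearly on the vertices. It therefore suffices to find polygons, with vertices continuous in $c$, whose integrals approximate $A_c$ uniformly for $|x|\le R$ and $|c|\le M$. Integrals add under concatenation, and a segment run back and forth contributes nothing. So we may ignore the base point and treat one rectangle $S$, with $c\in[-M,M]$.

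Let $\Pi$ be the plane of $S$. Green's formula gives $A_S(x)=\kappa\int_Sg_x$, where
\[
g_x(y)=a'(|x-y|)\,\frac{(y-x)_i\,e_j-(y-x)_j\,e_i}{|x-y|}.
\]
For bounded $S'\subset\Pi$, the map $x\mapsto g_x$ is continuous into $L^1(S')$. This is clear if $a'$ is replaced by some $b\in C_c((0,\infty))$. In polar coordinates on $\Pi$ about the projection of $x$, this replacement changes $g_x$ in $L^1(S')$ by at most $2\pi\int_0^{R'}|a'-b|(r)\,r\,dr$, with $R'$ independent of $x$ for $|x|\le R$, and this can be made arbitrarily small. Hence $\{g_x:|x|\le R\}$ is compact in $L^1(S')$.

For $k=0,\dots,l-1$, run $M$ times around the thin rectangle with corner $p+\frac{k\ell}{l}e_i$ and oriented sides $\frac{c\ell}{Ml}e_i$ and $\ell'e_j$. The vertices are affine in $c$. The resulting field is $\kappa\int_\Pi\chi_{l,c}\,g_x$, where $|\chi_{l,c}|\le M$ and $\chi_{l,c}$ is supported in a fixed bounded set $S'$. For continuous $g$, Riemann sums give $\int\chi_{l,c}\,g\to c\int_Sg$ as $l\to\infty$, uniformly in $c$. By density the convergence is uniform for $g$ in compact subsets of $L^1(S')$, which proves the lemma.
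\end{proof}

For $i\neq j$ and $\psi\in C^\infty(\R^d)$, put $\nabla^\perp_{ij}\psi:=\partial_j\psi\,e_i-\partial_i\psi\,e_j$. The next lemma is where we use that $a$ is not constant.

\begin{lemma}\label{lem:dense}
Every field $\nabla^\perp_{ij}\psi$ is a locally uniform limit of linear combinations of fields $A_S$. In particular, the corresponding kick is realizable.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem it suffices to show that a compactly supported $\R^d$-valued measure $\sigma$ which annihilates all the $A_S$ annihilates $\nabla^\perp_{ij}\psi$. Write $a$ also for the function $x\mapsto a(|x|)$. The continuous field $a*\sigma$ has zero circulation around every rectangle, and so do its mollifications. Hence $a*\Xi=0$, where $\Xi=\partial_i\sigma_j-\partial_j\sigma_i$ is a compactly supported distribution. Since $\langle\sigma,\nabla^\perp_{ij}\psi\rangle=\langle\Xi,\psi\rangle$, it remains to prove that $\Xi=0$.

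Suppose that $\Xi\ne0$. Its Fourier transform is real analytic, so there are a unit vector $e$ and $r_0>0$ with $\hat\Xi(re)\ne0$ for $0<r<r_0$. We have $\hat\Xi\,\hat a=0$, and $\supp\hat a$ is invariant under rotations. Therefore $\hat a$ vanishes on $\{0<|\xi|<r_0\}$. Take a nonzero Schwartz function $\chi\ge0$ with $\supp\hat\chi\subset\{|\xi|<r_0\}$, for instance the squared modulus of a function with small Fourier support. Put $a_0=a-\inf a$. The Fourier transform of $\chi*a_0$ is supported at the origin, so $\chi*a_0$ is a polynomial. It tends to $0$ at infinity, hence it is zero. This is impossible, because $\chi$ and $a_0$ are continuous, nonnegative and not identically zero.
\end{proof}

Loops produce only divergence-free kicks. The others come from the inertia of the followers.

\begin{lemma}\label{lem:kicks}
The kick $K_B$ is realizable for every continuous $B:\R^d\to\R^d$.
\end{lemma}

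\begin{proof}
Let $A=\nabla^\perp_{ij}\psi$. Consider the program made of $K_{\lambda A}$, a pause of duration $\lambda^{-2}$, and $K_{-\lambda A}$. By Lemma \ref{lem:pause}, after the pause
\[
X=x+\lambda^{-1}A(x)+O(\lambda^{-2}),\qquad V=v+\lambda A(x)+O(\lambda^{-1}).
\]
The final velocity is $V-\lambda A(X)=v-(A\cdot\nabla)A(x)+O(\lambda^{-1})$. As $\dv A=0$, letting $\lambda\to\infty$ shows that the kick by $-\dv(A\otimes A)$ is realizable.

Given a smooth function $\phi$, apply this to $\psi=l^{-1}\phi\sin(lx_j)$ and to $\psi=l^{-1}\phi\cos(lx_j)$. The two fields are
\[
A=\phi\cos(lx_j)\,e_i+l^{-1}\sin(lx_j)\nabla^\perp_{ij}\phi,\qquad \tilde A=-\phi\sin(lx_j)\,e_i+l^{-1}\cos(lx_j)\nabla^\perp_{ij}\phi,
\]
and they satisfy
\[
A\otimes A+\tilde A\otimes\tilde A=\phi^2\,e_i\otimes e_i+l^{-2}\,\nabla^\perp_{ij}\phi\otimes\nabla^\perp_{ij}\phi .
\]
Composing the two kicks and letting $l\to\infty$, we realize the kick by $-\partial_i(\phi^2)e_i$. On a ball, every smooth function $b$ equals $-\partial_i(\phi^2)$ for some smooth $\phi$: take $\phi^2=C-\int_0^{x_i}b\,dx_i$ near the ball, with $C$ large. We conclude by summing over $i$ and approximating $B$ by smooth fields.
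\end{proof}

To displace the followers in a short time one needs large velocities, and then their mutual alignment is no longer negligible. We therefore first learn to act on the velocities while keeping them bounded, by working at a microscopic scale in space.

\begin{lemma}\label{lem:vel}
The map $(x,v)\mapsto(x,Qv)$ is realizable for every $Q\in SL(d,\R)$.
\end{lemma}

\begin{proof}
Elementary matrices generate $SL(d,\R)$, and the labeling of the coordinates plays no role. So it suffices to treat $Qv=v+2c\,v_1e_2$ with $c\in\R$.

Consider the auxiliary maps of $\R\times\R^d$
\[
k_B(\xi,v)=(\xi,v+B(\xi)),\qquad f_h(\xi,v)=(\xi+hv_1,v),
\]
where $B:\R\to\R^d$ is a $2\pi$-periodic trigonometric polynomial and $h>0$. Let $W$ be a fixed finite composition of such maps. For $l\in\mathbb N$ we turn $W$ into a program, replacing $k_B$ by the kick with field $B(lx_1)$ and $f_h$ by a pause of duration $h/l$. Velocities stay bounded uniformly in $l$. By Lemma \ref{lem:pause}, each pause changes $(x,v)$ by $O(1/l)$ and changes $lx_1$ by $hv_1+O(1/l)$. The maps $k_B$ and $f_h$ are globally Lipschitz. Hence the program, whose length is $O(1/l)$, sends $(x,v)$ to $(X,V)$ with
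\begin{equation}\label{micro}
X=x+O(1/l),\qquad (lX_1,V)=W(lx_1,v)+O(1/l).
\end{equation}

It remains to approximate $(\xi,v)\mapsto(\xi,Qv)$ by compositions $W$, uniformly on the strips $\R\times\{|v|\le R\}$. All the maps involved commute with $\xi\mapsto\xi+2\pi$, so this convergence is preserved under composition. Let $g$ be $\sin$ or $\cos$. The map
\[
k_{-ch^{-2}ge_2}\circ f_h\circ k_{2ch^{-2}ge_2}\circ f_h\circ k_{-ch^{-2}ge_2}
\]
adds $2hv_1$ to $\xi$ and adds $-ch^{-2}[g(\xi)-2g(\xi+hv_1)+g(\xi+2hv_1)]$ to $v_2$. Since $g''=-g$, it converges as $h\to0$ to
\[
D_{g,c}(\xi,v)=(\xi,v+c\,g(\xi)\,v_1^2\,e_2).
\]
Next, $k_{-cg^3e_2}\circ D_{g,-c}\circ k_{-ge_1}\circ D_{g,c}\circ k_{ge_1}$ changes only $v_2$, by the amount
\[
cg\,(v_1+g)^2-cg\,v_1^2-cg^3=2c\,g(\xi)^2\,v_1 .
\]
Composing these maps for $g=\sin$ and $g=\cos$ gives $(\xi,v)\mapsto(\xi,Qv)$. We choose first $h$ small and then $l$ large in \eqref{micro}, and apply Lemma \ref{lem:prog}.
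\end{proof}

\begin{lemma}\label{lem:lin}
Every element of $SL(2d,\R)$ is realizable.
\end{lemma}

\begin{proof}
For $s>0$, let $P_s$ be the map which sends $(x_1,v_1)$ to $(sx_1,v_1/s)$ and fixes the other coordinates. Put $Q=\operatorname{diag}(\Lambda,\Lambda^{-1},1,\dots,1)$ and $h=\Lambda^{-2}$. Consider the following program:
\begin{enumerate}
\item apply $v\mapsto Qv$, and kick by $h^{-1}(s-1)x_1e_1$;
\item pause for a time $h$;
\item kick by $-h^{-1}(1-s^{-1})x_1e_1$, and apply $v\mapsto Q^{-1}v$.
\end{enumerate}
After the first step, the first velocity component is $O(1/h)$ and the others are $O(1)$. By Lemma \ref{lem:pause}, after the pause
\[
X_1=sx_1+h\Lambda v_1+O(h),\qquad V_1=\Lambda v_1+h^{-1}(s-1)x_1+O(1),
\]
while the pause changes all other coordinates by $O(h)$. The second kick turns $V_1$ into
\[
V_1-h^{-1}(1-s^{-1})X_1=\Lambda v_1/s+O(1).
\]
The term $O(1)$ contains the interaction among the followers, and $Q^{-1}$ divides it by $\Lambda$. The error in $v_2$ becomes $O(\Lambda h)$. The program thus equals $P_s+O(1/\Lambda)$, and $P_s$ is realizable.

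Now let $c>0$, and perform $P_{1/\Lambda}$, a pause of duration $c\Lambda^{-2}$, and $P_\Lambda$. After the pause,
\[
X_1=\Lambda^{-1}(x_1+cv_1)+O(\Lambda^{-3}),\qquad V_1=\Lambda v_1+O(\Lambda^{-1}),
\]
and the other coordinates have changed by $O(\Lambda^{-2})$. Hence the map which adds $cv_1$ to $x_1$ is realizable. Conjugation by $v\mapsto\operatorname{diag}(-1,-1,1,\dots,1)v$ gives the same for $c<0$.

We can now add any multiple of $v_i$ to $x_i$, of $x_j$ to $v_i$ (Lemma \ref{lem:kicks}), and of $v_j$ to $v_i$ for $j\ne i$ (Lemma \ref{lem:vel}). For distinct $p,q,r$, the commutator of the elementary matrices $I+cE_{pq}$ and $I+E_{qr}$ is $I+cE_{pr}$. So all elementary matrices of size $2d$ are realizable, and they generate $SL(2d,\R)$.
\end{proof}

\begin{theorem}\label{thm:sdiff}
Assume {\rm(H)}. Let $\Phi\in\SDiff$ and $R,\eps>0$. There is a maneuver of duration $\tau<\eps$ such that
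\[
|Z^\mu_\tau(z)-\Phi(z)|\le\eps\qquad\text{for all }z\in B_R\text{ and all }\mu\in\mathcal P(B_R).
\]
\end{theorem}

\begin{proof}
A \emph{shear} is a map $z\mapsto z+g(k\cdot z)\,b$, with $g:\R\to\R$ continuous and $k,b\in\R^{2d}$ nonzero and orthogonal. There is $L\in SL(2d,\R)$ with $L(0,e_1)=b$ and $k\cdot L(x,v)=x_1$. Indeed, take $k/|k|^2$ as the first column, take a basis of $k^\perp$ containing $b$ for the other columns, and adjust the determinant by rescaling a column of that basis other than $b$. The shear equals $L\circ K_{g(x_1)e_1}\circ L^{-1}$, so it is realizable by Lemmas \ref{lem:kicks} and \ref{lem:lin}. By Lemma \ref{lem:shears} in the Appendix, $\Phi$ is a locally uniform limit of compositions of shears and elements of $SL(2d,\R)$. We conclude by Lemma \ref{lem:prog}.
\end{proof}

\begin{remark}
It is the trajectory of the leader that is independent of the crowd. The control \eqref{flat} has to compensate the force which the crowd exerts on the leader.

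If $x\mapsto a(|x|)$ is real analytic, as for the weights $(1+|x|^2)^{-\beta}$, $\beta>0$, of \cite{CS}, then $a*\sigma$ is analytic in the proof of Lemma \ref{lem:dense}. Rectangles contained in an arbitrarily small open ball about the origin then suffice, and the maneuver of Theorem \ref{thm:sdiff} can be confined to that ball.
\end{remark}

\section{The finite-dimensional control problem}\label{sec:fin}

Subscripts now label the agents again, and $z_i=(x_i,v_i)$. As usual (see, e.g., \cite[Section 2.4]{BP}), exact controllability follows from approximate controllability once the target can be reached from an open set. Our vector fields are only locally Lipschitz, so we find this set by a fixed point argument.

\begin{lemma}\label{lem:local}
Let $\bar z=(\bar x_i,\bar v_i)_{i=1}^N$ have pairwise distinct positions, and let $\tau_0>0$. There are $\tau\in(0,\tau_0)$ and a nonempty open set $U\subset\R^{2dN}$ such that every configuration of followers in $U$ is sent exactly to $\bar z$ by some maneuver of duration $\tau$.
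\end{lemma}

\begin{proof}
Sums of fields $\nabla^\perp_{ij}\psi$ take arbitrary values at $N$ distinct points. By Lemma \ref{lem:dense}, the vectors $(A_S(\bar x_i))_{i=1}^N$ therefore span $\R^{dN}$. Choose $dN$ rectangles such that $Lc:=(A_c(\bar x_i))_{i=1}^N$ is an isomorphism of $\R^{dN}$. For small $h>0$, put
\[
U=\{(x_i,v_i)_{i=1}^N:\ |x_i-\bar x_i+h\bar v_i|<h^2,\ |v_i-\bar v_i|<h\ \text{ for all }i\}.
\]
Let $y^c$ be the maneuvers of Lemma \ref{lem:loops} with $M=1$, $\eps=h^2$ and a large $R$ independent of $h$. For $|(c,c')|\le1$, perform $y^c$, a pause of duration $h$, and $y^{c'}$. The total duration $\tau<h+2h^2$ is independent of $(c,c')$. By Lemma \ref{lem:pause}, a configuration in $U$ is sent to
\[
X_i=\bar x_i+hA_c(\bar x_i)+O(h^2),\qquad V_i=\bar v_i+A_c(\bar x_i)+A_{c'}(\bar x_i)+O(h),
\]
uniformly on $U$ and in $(c,c')$. For a fixed configuration in $U$, the map
\[
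F(c,c')=\Big(\big(h^{-1}(X_i-\bar x_i)\big)_i,\ (V_i-\bar v_i)_i\Big)
\]
is continuous, and it differs by $O(h)$ from the isomorphism $\tilde L(c,c')=(Lc,Lc+Lc')$. For small $h$, the map $\mathrm{id}-\tilde L^{-1}F$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point, which is a zero of $F$.
\end{proof}

\begin{theorem}\label{thm:exact}
Assume {\rm(H)}, and let $m,N\ge1$ and $T>0$. The system \eqref{findim} can be steered from $(y^0,w^0,z^0_1,\dots,z^0_N)$ at time $0$ exactly to $(y^1,w^1,z^1_1,\dots,z^1_N)$ at time $T$ if and only if
\[
z^0_i=z^0_j\iff z^1_i=z^1_j\qquad\text{for all }i,j .
\]
In that case the control can be chosen continuous.
\end{theorem}

\begin{proof}
The condition is necessary because all followers are moved by the same homeomorphism $Z_T$. For the converse we may assume that the states are pairwise distinct. Indeed, coinciding followers can be merged into a heavier one, and neither Lemma \ref{lem:local} nor the argument below uses the equality of the weights.

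Choose smooth leader trajectories on $[0,T/3]$ which start from $(y^0,w^0)$ and vanish near $T/3$. Choose also trajectories on $[T/2,T]$ which vanish on $[T/2,2T/3]$ and end at $(y^1,w^1)$. Along the latter, solve the equations of the followers backward from $z^1$. The states remain distinct, so $v_i\ne v_j$ whenever $x_i=x_j$ with $i\ne j$, and such times are isolated. Hence at some $T_1\in(T/2,2T/3)$ this solution is at a configuration $\bar z$ with distinct positions. Let $U$ and $\tau<T/6$ be given by Lemma \ref{lem:local}.

It remains to enter $U$ during $[T/3,T_1-\tau]$. The group $\SDiff$ acts transitively on $N$-tuples of distinct points. Indeed, these tuples form a connected set, and the orbits are open, because a divergence-free field supported near a point can take any constant value in a smaller neighborhood of it. Consider the program made of a pause of duration $T_1-\tau-T/3$, followed by an element of $\SDiff$ which sends the resulting configuration into $U$. By Theorem \ref{thm:sdiff} and Lemma \ref{lem:prog}, some maneuver of the same duration also ends in $U$. We concatenate the four pieces and define the controls by \eqref{flat}.
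\end{proof}

\section{The reachable set of the coupled ODE and PDE system}\label{sec:inf}

We use the definition \eqref{conc} for any finite positive measure. If $\mu=f\,dz+\mu^{\rm sing}$ is the Lebesgue decomposition and $f^*$ is the decreasing rearrangement of $f$, then $M_\mu(s)=\mu^{\rm sing}(\R^{2d})+\int_0^sf^*$. In particular $M_\mu$ is continuous.

\begin{definition}\label{def:adm}
Let $\mu$ be a compactly supported probability measure with atomic part $\sum_jp_j\delta_{z_j}$, the $z_j$ being distinct, and let $T\ge0$. We denote by $\MM_T(\mu)$ the set of all $\nu\in\PP(\R^{2d})$ such that
\begin{itemize}
\item[(i)] $M_\nu(s)\le M_\mu(e^{d\alpha T}s)$ for all $s>0$;
\item[(ii)] $\nu\ge\sum_jp_j\delta_{z'_j}$ for some points $z'_j$, not necessarily distinct.
\end{itemize}
\end{definition}

Condition (ii) is void if $\mu$ has no atoms. In terms of the map $C_T(x,v):=(x,e^{-\alpha T}v)$, we have
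\begin{equation}\label{shift}
\MM_T(\mu)=\MM_0\big((C_T)_\sharp\mu\big).
\end{equation}

\begin{lemma}\label{lem:nec}
The set $\MM_T(\mu)$ is closed in $\PP(\R^{2d})$. It contains $(Z^\mu_T)_\sharp\mu$ for any $C^1$ leader trajectories.
\end{lemma}

\begin{proof}
The second assertion holds because $Z_T$ is a homeomorphism and, by \eqref{liouville}, $|Z_T^{-1}(E)|\le e^{d\alpha T}|E|$. For the first, let $\nu_l\to\nu$ with $\nu_l\in\MM_T(\mu)$. If $|E|\le s$ and $O\supset E$ is open with $|O|\le s+\eta$, then
\[
\nu(E)\le\liminf_l\nu_l(O)\le M_\mu\big(e^{d\alpha T}(s+\eta)\big).
\]
Letting $\eta\to0$ gives (i). Let $z^l_j$ be the points in (ii) for $\nu_l$. For each $j$ they are bounded, since $p_j|z^l_j|\le\int|z|\,d\nu_l$. Along a diagonal subsequence $z_j^l\to z'_j$ for every $j$. Testing with nonnegative bounded continuous functions gives (ii) for $\nu$.
\end{proof}

Phase-space volume is lost at the largest rate when all agents occupy the same position. Theorem \ref{thm:sdiff} allows us to gather the crowd around the leader and to hold it there, although gathering it makes its velocities large.

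\begin{proposition}\label{prop:compress}
Let $\mu\in\mathcal P(B_R)$, $\Phi\in\SDiff$ and $T,\eps>0$. There is a maneuver of duration $T$ such that $|Z^\mu_T-\Phi\circ C_T|\le\eps$ on $B_R$.
\end{proposition}

\begin{proof}
Let $\Theta(x,v)=(x/\Lambda,\Lambda v)$ and $h=T/l$. Consider the following program of length $T$:
\begin{enumerate}
\item apply $\Theta$;
\item repeat $l$ times a pause of duration $h$ followed by $(x,v)\mapsto(x-hv,v)$;
\item apply $\Theta^{-1}$.
\end{enumerate}
Let $Z=(X,V)\in C(B_R,\R^{2d})$ be the current state of the followers as a function of their initial state. One cycle of the second step sends $Z$ to $(X,V+h\mathcal F(Z))+O(h^2)$, uniformly on bounded sets, where
\[
\mathcal F(Z)(z)=\int H\big(Z(z)-Z(z')\big)\,d\mu(z')+\kappa H(Z(z)).
\]
This is a consistent one-step scheme for $\dot X=0$, $\dot V=\mathcal F(Z)$. As $\mathcal F$ has linear growth and is Lipschitz on bounded sets, the scheme converges as $l\to\infty$, for fixed $\Lambda$. Taking $\Theta$ and $\Theta^{-1}$ into account, the program converges uniformly on $B_R$ to $z\mapsto(x,\tilde V_T(z))$, where $\tilde V_0(z)=v$ and
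\[
\frac{d}{dt}\tilde V_t(z)=\int H_\Lambda\big(x-x',\tilde V_t(z)-\tilde V_t(z')\big)\,d\mu(z')+\kappa H_\Lambda\big(x,\tilde V_t(z)\big),
\]
with $H_\Lambda(x,v)=-a(|x|/\Lambda)v+\Lambda^{-1}G(x/\Lambda)$. As $\Lambda\to\infty$, the coefficients of this affine equation converge uniformly to those of
\[
\frac{d}{dt}\tilde V_t=-\alpha\tilde V_t+a(0)\int\tilde V_t\,d\mu .
\]
The solution of the latter is $\tilde V_T(z)=e^{-\alpha T}v+b$, with $b\in\R^d$ independent of $z$. Append the kick by $-b$ and the map $\Phi$ to the program. Choosing first $\Lambda$ and then $l$ large, and applying Lemma \ref{lem:prog}, we obtain the required maneuver.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(H)}, and let $m\ge1$ and $T>0$. Let $(y^0,w^0,\mu^0)$ be an initial datum with $\mu^0$ compactly supported. Denote by $\mathcal R_T$ the set of the states $(y(T),w(T),\mu(T))$ reached by \eqref{infdim} with controls $u\in L^1([0,T],\R^{dm})$. Its closure in $\R^{2dm}\times\PP(\R^{2d})$ is
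\[
\overline{\mathcal R_T}=\R^{2dm}\times\MM_T(\mu^0).
\]
Moreover, every point of this set can be approached with continuous controls which bring the leaders exactly to their prescribed final state.
\end{theorem}

\begin{proof}
The inclusion $\subset$ is Lemma \ref{lem:nec}. Conversely, fix $(y^1,w^1)\in\R^{2dm}$ and $\nu\in\MM_T(\mu^0)$. By \eqref{shift} and Proposition \ref{prop:rearr} in the Appendix, $\nu$ is a limit of measures $(\Phi\circ C_T)_\sharp\mu^0$ with $\Phi\in\SDiff$. These depend continuously on $T$. We may therefore assume that $\nu=(\Phi\circ C_{T'})_\sharp\mu^0$, where $T'=T-2\delta>0$ and $\delta>0$. In particular, $\nu$ has compact support and belongs to $\MM_{T'}(\mu^0)$.

Choose smooth leader trajectories on $[0,\delta]$ which start from $(y^0,w^0)$ and vanish near $\delta$. Let $\mu^-$ be the resulting crowd at time $\delta$. Choose also trajectories on $[T-\delta,T]$ which vanish near $T-\delta$ and end at $(y^1,w^1)$. Let $\nu^+$ be the crowd at time $T-\delta$ obtained by solving backward from $\nu$. By \eqref{liouville}, the forward flows do not increase volumes, so that
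\[
M_{\nu^+}(s)\le M_\nu(s)\le M_{\mu^0}(e^{d\alpha T'}s)\le M_{\mu^-}(e^{d\alpha T'}s).
\]
The four measures are images of one another under homeomorphisms, so their atoms have the same masses. Hence $\nu^+\in\MM_{T'}(\mu^-)$.

As $\nu^+$ has compact support, Proposition \ref{prop:rearr} gives $\Phi_l\in\SDiff$ such that the measures $(\Phi_l\circ C_{T'})_\sharp\mu^-$ converge to $\nu^+$ and are supported in a fixed ball. By Proposition \ref{prop:compress}, there are maneuvers of duration $T'$ which take $\mu^-$ to measures with the same two properties. Insert them between the initial and the final trajectories. By \eqref{stab} on $[T-\delta,T]$, the resulting crowds at time $T$ converge to $\nu$. The controls are given by \eqref{flat}.
\end{proof}

The theorem yields the minimal time, and also the exact rate at which the reachable set fills the space.

\begin{corollary}\label{cor:time}
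In Theorem \ref{thm:main}, suppose that $\mu^0$ has no atoms.
\begin{itemize}
\item[(a)] A measure $\nu\in\PP(\R^{2d})$ is approximately reachable at time $T>0$ if and only if
\[
T\ge\frac1{d\alpha}\log\inf\{\theta\ge1:\ M_\nu(s)\le M_{\mu^0}(\theta s)\text{ for all }s>0\},
\]
where $\inf\emptyset=+\infty$.
\item[(b)] For every $T>0$,
\[
\sup_{\nu\in\PP(\R^{2d})}\ \inf_u\ \WW(\mu(T),\nu)=e^{-\alpha T/2}\int_0^\infty\big(1-M_{\mu^0}(|B_r|)\big)\,dr .
\]
In particular, every target can be approached within any accuracy in a sufficiently long time. All targets are approximately reachable at a given time $T>0$ if and only if $\mu^0$ is singular with respect to the Lebesgue measure of $\R^{2d}$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from the monotonicity and continuity of $M_{\mu^0}$. For (b), let $\mu^*$ be obtained from $(C_T)_\sharp\mu^0$ by moving the singular part to the origin and replacing the density by its radially decreasing rearrangement. Then $M_{\mu^*}(s)=M_{\mu^0}(e^{d\alpha T}s)$ and
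\[
\mu^*(B_r)=M_{\mu^*}(|B_r|)=M_{\mu^0}\big(|B_{re^{\alpha T/2}}|\big).
\]
So the right-hand side in (b) equals $\int|z|\,d\mu^*$. For any $\nu$ we have $(\nu*\mu^*)(E)=\int\mu^*(E-z)\,d\nu(z)\le M_{\mu^*}(s)$ whenever $|E|\le s$. Thus $\nu*\mu^*\in\MM_T(\mu^0)$, and $\WW(\nu*\mu^*,\nu)\le\int|z|\,d\mu^*$. Conversely, every $\lambda\in\MM_T(\mu^0)$ satisfies $\lambda(B_r)\le\mu^*(B_r)$, whence
\[
\WW(\lambda,\delta_0)=\int_0^\infty(1-\lambda(B_r))\,dr\ge\int|z|\,d\mu^* .
\]
Finally, $\mu^*=\delta_0$ exactly when $\mu^0$ is singular.
\end{proof}

We return to the cost functional of \cite{FPR}. The set $\MM_T(\mu^0)$ is no obstruction for a fixed $N$, but it decides whether the effort stays bounded as the crowd grows.

\begin{corollary}\label{cor:cost}
In Theorem \ref{thm:main}, keep $m$ and $\kappa$ fixed. Let $\mu^0_N$ be empirical measures of $N$ distinct points of a fixed ball, with $\WW(\mu^0_N,\mu^0)\to0$. Given $\nu\in\PP(\R^{2d})$ and $\eps>0$, put
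\[
J_N=\inf\Big\{\frac1m\sum_{k=1}^m\int_0^T|u_k(t)|\,dt:\ \WW(\mu_N(T),\nu)\le\eps\Big\},
\]
where $\mu_N$ is given by \eqref{findim} with initial datum $(y^0,w^0,\mu^0_N)$. Then $J_N$ is finite for all large $N$. Moreover:
\begin{itemize}
\item[(a)] if $\eps>\dist(\nu,\MM_T(\mu^0))$, a single continuous control is admissible for all large $N$, so that $\limsup_NJ_N<\infty$;
\item[(b)] if $\eps<\dist(\nu,\MM_T(\mu^0))$, then $J_N\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
For large $N$, some empirical measure of $N$ distinct points lies within $\eps$ of $\nu$. It is reachable by Theorem \ref{thm:exact}, so $J_N$ is finite.

In case (a), Theorem \ref{thm:main} gives a continuous control with $\WW(\mu(T),\nu)<\eps$. With this control, $\mu_N(T)\to\mu(T)$ by the mean-field limit \cite[Theorem 3.3]{FPR}, whose proof is unaffected by the factor $\kappa$.

For (b), suppose that along a subsequence there are admissible controls bounded in $L^1$. Gronwall's inequality, applied to the maximum of the $|z_i|$ and the $|(y_k,w_k)|$, bounds the leader trajectories in $C^1$ uniformly in $N$. Let $\tilde\mu_N(t)$ be the evolution of $\mu^0$ along these same trajectories. Then $\tilde\mu_N(T)\in\MM_T(\mu^0)$ by Lemma \ref{lem:nec}, and $\WW(\tilde\mu_N(T),\mu_N(T))\to0$ by \eqref{stab}. Hence $\dist(\nu,\MM_T(\mu^0))\le\eps$, a contradiction.
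\end{proof}

\begin{remark}\label{rem:sharp}
For $G=0$, Theorems \ref{thm:exact} and \ref{thm:main} fail, for every $m$ and $T$, if $a$ is constant or if $d=1$. If $a$ is constant, the difference of the velocities of two followers is multiplied by $e^{-\alpha t}$, whatever the control. If $d=1$, let $\mathcal A(x)=\int_0^xa(|s|)\,ds$. Differentiating and using \eqref{char}, one sees that
\[
V_t+\int\mathcal A(X_t-x')\,d(\mu(t)+\kappa\mu_m(t))(x',v')
\]
is constant along each follower. This is the familiar first integral of one-dimensional alignment \cite{HKPZ}, and the controls do not affect it. Its average over the followers is a continuous function of the state, which is not invariant under translations of the followers' velocities.
\end{remark}

\section{Appendix}

Here $n=2d$. The results of this Appendix do not involve the dynamics. The first is a real version of the approximation by shears of \cite{And}. Shears were defined in the proof of Theorem \ref{thm:sdiff}, and they include the translations.

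\begin{lemma}\label{lem:shears}
Every $\Phi\in\SDiff$ is a locally uniform limit of finite compositions of shears and elements of $SL(n,\R)$.
\end{lemma}

\begin{proof}
The maps $\Phi_t(z)=t^{-1}(\Phi(tz)-\Phi(0))$ form a smooth path in $\SDiff$ from $\Phi_0=D\Phi(0)\in SL(n,\R)$ to $\Phi_1=\Phi-\Phi(0)$. The field $Y_t=(\partial_t\Phi_t)\circ\Phi_t^{-1}$ is smooth and divergence free. It satisfies $Y_{t,i}=\sum_j\partial_j\Omega_{t,ij}$, with the antisymmetric matrix
\[
\Omega_{t,ij}(z)=\int_0^1s^{n-2}\big(Y_{t,i}(sz)z_j-Y_{t,j}(sz)z_i\big)\,ds .
\]
Given $R$, cut off $\Omega_t$ outside a neighborhood of $\bigcup_t\Phi_t(B_R)$ and extend it periodically. This gives a smooth periodic divergence-free field with the same trajectories issuing from $\Phi_0(B_R)$. Approximate it uniformly by fields which are piecewise constant in time and are Fourier partial sums in space. By Gronwall's inequality the flows converge.

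Each partial sum is a finite sum of a constant field and of fields $\cos(k\cdot z)b$ or $\sin(k\cdot z)b$ with $k\cdot b=0$. The flow of each summand consists of shears. The Lie--Trotter product formula approximates the flow of the sum by compositions of these flows.
\end{proof}

The next lemma is of a well-known type; compare \cite{BG}. Given $\theta\in(0,1)$, the \emph{core} of a cube is the closed concentric cube whose side is $\theta$ times as long.

\begin{lemma}\label{lem:cubes}
Let a cube $D\subset\R^n$ be divided by a grid into congruent cubes, let $\pi$ be a permutation of them, and let $\theta\in(0,1)$. There is $\Phi\in\SDiff$, equal to the identity outside $D$, which maps the core of each small cube $Q$ onto the core of $\pi(Q)$.
\end{lemma}

\begin{proof}
Transpositions of adjacent cubes generate all permutations. So it suffices to exchange the cores of the two cubes forming $[-2,2]\times[-1,1]^{n-1}$, by a map which is the identity outside this box. Let $\mathcal N(z)=((z_1/2)^{2q}+z_2^{2q})^{1/q}$, with $q\in\mathbb N$ so large that $0<\mathcal N<1$ on both cores. In the punctured $(z_1,z_2)$-plane, the field $\nabla^\perp_{12}\mathcal N$ is odd and homogeneous of degree one, and its orbits are the level curves of $\mathcal N$. All orbits therefore have the same period, and the flow over half a period is $(z_1,z_2)\mapsto(-z_1,-z_2)$. This map exchanges the cores.

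Take $\chi\in C^\infty_c((0,1))$ with $\chi(r)=r$ near the values of $\mathcal N$ on the cores, and $\zeta\in C_c^\infty((-1,1)^{n-2})$ equal to $1$ on $[-\theta,\theta]^{n-2}$. The flow of $\nabla^\perp_{12}\big(\zeta(z_3,\dots,z_n)\,\chi(\mathcal N)\big)$ over the same time has the required properties.
\end{proof}

For bounded densities on a bounded domain, the following statement is a form of the classical description of weak closures of rearrangements \cite{Ryff,BG,DD}. We need it for measures with singular parts and atoms, so we give a proof. It uses the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}: if $\lambda_1,\dots,\lambda_q$ are finite nonatomic measures on a measurable space, the matrices $(\lambda_i(E_k))_{i,k}$, where $(E_1,\dots,E_J)$ ranges over the measurable partitions into $J$ sets, form a compact convex set.

\begin{proposition}\label{prop:rearr}
Let $\mu$ be a compactly supported probability measure on $\R^n$, and let $\nu\in\MM_0(\mu)$. There are $\Phi_l\in\SDiff$ such that $\WW((\Phi_l)_\sharp\mu,\nu)\to0$. If $\nu$ has compact support, the measures $(\Phi_l)_\sharp\mu$ can be taken with supports in a fixed ball.
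\end{proposition}

\begin{proof}
Choose $b\in[0,1]$ such that all the hyperplanes $\{z\cdot e_i=b+r\}$, $r\in\mathbb Q$, are $\mu$-null. Let $D=(b-L,b+L]^n$, with an integer $L\ge2$ so large that $\supp\mu\subset D$. Divide $D$ into congruent half-open cubes $D_1,\dots,D_J$ of volume $s$.

We first find a Borel partition $E_1,\dots,E_J$ of $D$ with
\begin{equation}\label{partition}
|E_k|=s,\qquad \mu(E_k)\ge\nu(D_k)\qquad\text{for all }k.
\end{equation}
With the notation of Definition \ref{def:adm}, put $\mu'=\mu-\sum_jp_j\delta_{z_j}$ and $\nu'=\nu-\sum_jp_j\delta_{z'_j}$. Countable sets have zero volume, so $M_{\nu'}=M_\nu-\sum_jp_j\le M_\mu-\sum_jp_j=M_{\mu'}$. Let $\mathcal C$ be the set of the vectors $(\mu'(E_k))_k$, over all Borel partitions of $D$ with $|E_k|=s$. By the theorem quoted above, applied to $\mu'$ and to the Lebesgue measure on $D$, the set $\mathcal C$ is compact and convex.

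Suppose that no element of $\mathcal C$ dominates $(\nu'(D_k))_k$ in every coordinate. Separating this vector from $\mathcal C-[0,\infty)^J$, we find numbers $c_k\ge0$ with
\[
\sum_kc_k\nu'(D_k)>\sum_kc_k\mu'(E_k)
\]
for all such partitions. Relabel the cubes so that $c_1\ge\dots\ge c_J$. Fill $E_1,E_2,\dots$ in decreasing order of the density of $\mu'$, and include in $E_1$ a null set carrying the singular part. Then, for every $k$,
\[
\mu'(E_1\cup\dots\cup E_k)=M_{\mu'}(ks)\ge M_{\nu'}(ks)\ge\nu'(D_1\cup\dots\cup D_k).
\]
Summation by parts contradicts the strict inequality above. So there is a partition with $|E_k|=s$ and $\mu'(E_k)\ge\nu'(D_k)$. Move each atom $z_j$ with $z'_j\in D_k$ into $E_k$. This changes neither the volumes nor the $\mu'$-measures, and it gives \eqref{partition}.

Now fix $\eta>0$. Remove from each $E_k$ a subset of positive volume and small $\mu$-measure. By inner regularity, there are then compact sets $F_k\subset E_k$ with $|F_k|<s$ and $\mu(F_k)\ge\nu(D_k)-\eta$. Refine the grid until no small cube meets two of the $F_k$, and the small cubes meeting $F_k$ have total volume at most $s$. Some permutation of the small cubes then sends, for every $k$, those meeting $F_k$ into $D_k$. The faces of the small cubes are $\mu$-null, so for $\theta$ close to $1$ their cores carry mass at least $1-\eta$. The map $\Phi$ of Lemma \ref{lem:cubes} thus satisfies
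\[
\Phi_\sharp\mu(D)=1,\qquad \Phi_\sharp\mu(D_k)\ge\nu(D_k)-2\eta .
\]
Couple as much mass as possible within each $D_k$, and the remainder arbitrarily. Since $0\in D$, this gives
\[
\WW(\Phi_\sharp\mu,\nu)\le\diam D_1+2J\eta\diam D+\int_{\R^n\setminus D}(|z|+\diam D)\,d\nu .
\]
Outside $D$ we have $\diam D\le4\sqrt n\,|z|$, so the last term tends to $0$ as $L\to\infty$. We choose first $L$ large, then $J$ large, and finally $\eta$ small. If $\nu$ has compact support, $L$ can be kept fixed.
\end{proof}

\end{document}
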